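# Marginal Coverage Suffices for Factorized Spectral Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Data for continuous control typically come from one policy plus Gaussian action noise. In high dimension they fill an exponentially thin tube in state-action space, and concentrability-based guarantees apply only to policies that stay inside it. We show that a CANDECOMP/PARAFAC (CP) factorization of the dynamics removes this restriction. If the commanded actions are distributed as a Lipschitz image of a Gaussian, a factored learner competes with every policy whose state marginal and action marginal are covered separately. At rank $d$, its error from $n$ transitions is of order $d\,n^{-(1-\lambda)/2}$, where $\lambda<1$ depends only on the ratio of command spread to noise. The action dimension enters only through the logarithm of the model class size, and the factors need no smoothness, incoherence, or conditioning. The exponent is optimal. With a joint state-action encoder, the same task needs exponentially many samples in the action dimension, even at rank two. The main tool is a new extension of Borell's reverse hypercontractive inequality from rank one to every rank, with the same exponent and a constant equal to the rank.

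## 1 Introduction

A representation is learned on the data of one policy and then used to evaluate others. Whether this works is a question of coverage. The usual condition bounds the density ratio between the new policy's state-action distribution and the data. Suppose, however, that the logging policy adds noise of constant size to each of $d_a$ actuators. A policy that uses the same actions in different states then typically has a density ratio exponential in $d_a$, or none at all.

Wu and Li [2026] propose FaStR, which factors the transition kernel into state, action, and next-state encoders. Their motivation is that shared factors should relieve the learner of covering each state-action region. Their theory does not address this claim. It compares two upper bounds on the error under the training distribution, and its consequence for control assumes that the learned feature is accurate everywhere.

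We prove the coverage claim and determine its price. Let $\rho$ be the data distribution, with marginals $\rho_s$ and $\rho_a$. We show that every function $E(s,a)=\sum_{j\le k}u_j(s)v_j(a)$ satisfies

$$
\mathbb E_{\rho_s\otimes\rho_a}|E|^{2(1-\lambda)}\le k\,\big(\mathbb E_\rho E^2\big)^{1-\lambda}.
$$

Thus a low-rank error that is small on the tube is also small when states and actions are paired independently. For $k=1$ and jointly Gaussian data, this is the inequality of Borell [1982]. For larger $k$ the terms can cancel on the tube, so the scalar inequality cannot be applied term by term. Our contributions are the following.

1. **Reverse hypercontractivity at every rank.** We prove the inequality above for vector-valued errors (Theorem 3.1). A weaker bound, also free of the dimension, needs only a spectral gap (Theorem 3.2).
2. **Offline control under marginal coverage.** We obtain guarantees for evaluation and policy learning, under both likelihood and contrastive training (Theorem 3.5). A frozen state encoder remains valid after an actuator shift (Corollary 3.4).
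3. **Optimality and an exponential separation.** For fixed $\lambda$, the dependence of the sample size on accuracy and rank is optimal up to logarithms and one factor of the rank. For joint representations, every algorithm needs $e^{\Omega(d_a)}$ samples (Theorem 4.1).

## 2 Preliminaries

The MDP has a measurable state space $\mathcal S$, actions in $\mathbb R^{d_a}$, and discount $\gamma$. The initial distribution and the reward $r(s,a)\in[0,1]$ are known. The unknown kernel has density $P(s'|s,a)$ with respect to a probability measure $\nu$. For a stationary policy $\pi$, let $J(\pi)$ be its return and $\omega^\pi$ its normalized discounted state-action occupancy. We write $J_g$ for the return under another kernel $g$.

**Factored and joint scores.** A *CP score of rank $d$* has the form $(\phi_s(s)\odot\phi_a(a))^\top m(s')$, with measurable factors in $\mathbb R^d$ and $m\in L^2(\nu)$. A *joint score of rank $d$* has the form $\varphi(s,a)^\top m(s')$.

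A map $E$ into a separable Banach space has *action rank at most $k$* if $E(s,a)=\sum_{j\le k}u_j(s)v_j(a)$, with vector-valued $u_j$ and real-valued $v_j$. The difference of two CP scores, viewed as a function of $s'$, has action rank at most $2d$.

**Marginal coverage.** For a distribution $\omega$ on state-action pairs, define

$$
C(\omega)=\Big\|\frac{d\omega_s}{d\rho_s}\Big\|_\infty\Big\|\frac{d\omega_a}{d\rho_a}\Big\|_\infty .
$$

Every coupling of $\rho_s$ and $\rho_a$ has $C(\omega)=1$, including deterministic couplings that are singular with respect to $\rho$.

## 3 Method

### 3.1 The Noisy Logging Framework

**Assumption 1 (Gaussian exploration noise).** A logged pair $(s,a)\sim\rho$ has $a=x+\sigma\xi$. The state $s$ and the *command* $x$ have an arbitrary joint law, $\sigma>0$, and $\xi\sim N(0,I)$ is independent of $(s,x)$. The marginal law of $x$ satisfies one of two conditions.

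- **(G)** It is the law of $\mu(Z)$, where $Z$ is a standard Gaussian vector of any dimension and $\mu$ is $L$-Lipschitz, with $L>0$. We then set
$$
\lambda=\frac{L}{\sqrt{L^2+\sigma^2}},\qquad p=1-\lambda .
$$
- **(P)** It satisfies the Poincaré inequality $\operatorname{Var}f(x)\le C_P\,\mathbb E|\nabla f(x)|^2$ for smooth $f$.

Condition (G) holds for the uniform law on $[-1,1]^{d_a}$, with $L=\sqrt{2/\pi}$. It holds for every $L^{-2}$-strongly log-concave law [Caffarelli, 2000], and for the output of a Lipschitz policy on a strongly log-concave state. Any clipping of the action can be absorbed into $\phi_a$. Some condition on the commands is necessary (Appendix C).

**The learner.** The data are $n$ independent transitions with $(s_i,a_i)\sim\rho$. Let $\mathcal G$ be a finite class of kernels containing $P$. We consider two cases.

- *Likelihood training.* Each $g\in\mathcal G$ is a CP score of rank $d$. The objective is $\hat\ell(g)=\sum_i\log g(s_i'|s_i,a_i)$.
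- *Contrastive training.* Each $g\in\mathcal G$ is proportional to $e^{f}$, where $f$ is a CP score of rank $d$ and $|f|\le B_f$ for some $B_f\ge1$. With independent negatives $\tilde s_i\sim\nu$, the objective is
$$
\hat\ell(g)=\sum_i\log\frac{e^{f(s_i,a_i,s_i')}}{e^{f(s_i,a_i,s_i')}+e^{f(s_i,a_i,\tilde s_i)}} .
$$

In both cases we use the pessimistic rule of Uehara and Sun [2021]. With $\beta=\log(2|\mathcal G|/\delta)$, set

$$
\mathcal V=\{g\in\mathcal G:\hat\ell(g)\ge\max\nolimits_{\mathcal G}\hat\ell-\beta\},\qquad 
\hat\pi\in\arg\max_\pi\min_{g\in\mathcal V}J_g(\pi).
$$

We assume that the maximum is attained. The learner does not need to know $\rho$, $\sigma$, or $L$. If $\mathcal G$ is built from three encoder classes, $\log|\mathcal G|$ is at most the sum of their log sizes.

### 3.2 Provable Coverage Efficiency

The argument has three steps. We move the error from logged pairs to independent pairs, then to arbitrary pairings, and finally to returns.

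**Step 1: from logged pairs to independent pairs.** Write $\mathbb E_\otimes$ for expectation under $\rho_s\otimes\rho_a$.

**Theorem 3.1 (Low-rank reverse hypercontractivity).** *Under (G), every $E$ of action rank at most $k$ satisfies*

$$
\mathbb E_\otimes\|E\|^{2p}\le k\,\big(\mathbb E_\rho\|E\|^2\big)^{p}.
$$

*Proof.* See Appendix B.2. ∎

The proof has a simple reading. Let $v(a)\in\mathbb R^k$ be a bounded feature, and let $\Sigma(x)=\mathbb E_\xi[vv^\top(x+\sigma\xi)]$ be its second moment around one command, assumed invertible. For an independent action $a'\sim\rho_a$, Proposition B.2 gives

$$
\mathbb E\big(v(a')^\top\Sigma(x)^{-1}v(a')\big)^p\le k .
$$

The noise around a typical command therefore excites every feature direction that a typical action uses, although that action may lie at distance of order $\sqrt{d_a}$.

**Theorem 3.2 (Extrapolation from a spectral gap).** *Under (P), let $E$ have action rank at most $k$, with $\|E\|\le1$ everywhere and $\mathbb E_\rho\|E\|^2\le\zeta$ for some $\zeta\in(0,1]$. Then*

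$$
\mathbb E_\otimes\|E\|^2\le10k\exp\left(-\frac1{20}\sqrt{\frac{\log(1/\zeta)}{1+C_P/\sigma^2}}\right).
$$

*Proof.* See Appendix B.3. ∎

The square root cannot be improved under (P), as Appendix C shows.

**Step 2: from independent pairs to any pairing.** Define $\Psi(0)=0$ and

$$
\Psi(\zeta)=\zeta^{p/2}\ \text{ under (G)},\qquad
\Psi(\zeta)=\sqrt{10}\exp\left(-\frac1{40}\sqrt{\frac{\log_+(1/\zeta)}{1+C_P/\sigma^2}}\right)\ \text{ under (P)}.
$$

**Proposition 3.3 (Change of measure through the marginals).** *Let $E$ have action rank at most $k$, with $\|E\|\le1$ and $\mathbb E_\rho\|E\|^2\le\zeta$. Every $\omega$ with $C(\omega)<\infty$ satisfies*

$$
\mathbb E_\omega\|E\|\le k\sqrt{C(\omega)}\,\Psi(\zeta).
$$

*Proof.* See Appendix B.4. ∎

This applies directly to the representation loss $\mathcal L(g)=\mathbb E_\rho\|P-g\|^2_{L^2(\nu)}$ analyzed by Wu and Li [2026], and it allows approximate CP structure.

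**Corollary 3.4 (Frozen features off the data).** *Let $\hat g=(\hat\phi_s\odot\hat\phi_a)^\top\hat m$ and $g^\circ$ be CP scores of rank $d$ bounded by $B_g$. Suppose that $\sup_{s,a}\|P-g^\circ\|_{L^2(\nu)}\le\epsilon_\infty$. For $V:\mathcal S\to[0,1]$, put $w_V=\int\hat mV\,d\nu$. Every $\omega$ with $C(\omega)<\infty$ satisfies*

$$
\mathbb E_\omega\Big|\mathbb E[V(s')|s,a]-(\hat\phi_s(s)\odot\hat\phi_a(a))^\top w_V\Big|
\le\epsilon_\infty+4B_gd\sqrt{C(\omega)}\,\Psi\!\left(\frac{(\sqrt{\mathcal L(\hat g)}+\epsilon_\infty)^2}{4B_g^2}\right).
$$

*Proof.* See Appendix B.4. ∎

Under an actuator shift, the policy outputs $b$ and the body receives $\iota(b)$. Take $\omega$ to be the law of $(s,\iota(b))$. The corollary shows that the frozen $\hat\phi_s$, combined with the action factor $\hat\phi_a\circ\iota$, stays accurate as long as the two marginals stay covered. Permuting actuators or inverting their polarities preserves an isotropic Gaussian action marginal, even when it moves the policy far from the tube.

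**Step 3: from model error to return.**

**Theorem 3.5 (Offline control under marginal coverage).** *Suppose that Assumption 1 holds and likelihood training is used. With probability at least $1-\delta$, simultaneously for all $\pi$ with $C(\omega^\pi)<\infty$,*

$$
J(\pi)-J(\hat\pi)\le\max_{g\in\mathcal V}|J(\pi)-J_g(\pi)|\le\frac{2d\sqrt{C(\omega^\pi)}}{(1-\gamma)^2}\,\Psi\!\left(\frac{3\beta}{n}\right).
$$

*Under contrastive training, the same holds with $\Psi(3\beta/n)$ replaced by $B_fe^{B_f}\Psi(6e^{6B_f}\beta/n)$.*

*Proof.* See Appendix B.5. ∎

Under (G), likelihood training is within $\epsilon$ of every policy with $C(\omega^\pi)\le C$ once

$$
n\ge3\beta\left(\frac{2d\sqrt C}{(1-\gamma)^2\epsilon}\right)^{2/p},\qquad\text{where}\quad\frac2p\le4\Big(1+\frac{L^2}{\sigma^2}\Big). \tag{1}
$$

Under (P), the sufficient sample size is quasi-polynomial in the same ratio. Neither bound contains $d_a$.

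## 4 Lower Bounds

The next result applies to all algorithms, including those that know $\rho$ and $\mathcal G$.

**Theorem 4.1 (Separation and optimality).** *Fix $\lambda\in(0,1)$, $n\ge1$, and $\gamma=1/2$. In each case below, there are a data distribution satisfying (G) with this $\lambda$ and a class $\mathcal G$ of two kernels with the following property. For every algorithm, one of the kernels has a policy $\pi$ with $C(\omega^\pi)\le2$ such that $J(\pi)-J(\hat\pi)\ge\Delta$ with probability at least $1/4$.*

1. *The kernels are joint scores of rank $2$, $n\le(1-\lambda^2)^{-d_a/2}$, and $\Delta=1/4$.*
2. *The kernels are CP scores of rank $d$, where $3\le d\le d_a+2$, and, for a universal $c>0$,*
$$
\Delta=c\min\left\{1,\ \frac{d\,(dn)^{-p/2}}{\sqrt{\log(dn)}}\right\}.
$$

*Proof.* See Appendix B.6. ∎

By part 1, the guarantee (1) has no analogue for joint encoders. By part 2, $d^{-1}(d/\epsilon)^{2/p}$ samples are necessary for fixed $\lambda$ and small $\epsilon$, up to constants and logarithms. This is within one factor of $d$ of (1).

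## 5 Related Work

**Coverage in offline RL.** Standard guarantees use joint density ratios or feature-coverage coefficients [Jiang and Xie, 2025]. For low-rank MDPs with unknown features, Uehara and Sun [2021] assume a relative condition number and a bounded ratio of action probabilities in each state. The closest RL result is that of Xi, Yu, and Chen [2023], who use low state-action rank to evaluate uncovered policies in finite MDPs. Their finite-sample bound contains an operator-norm discrepancy between the two occupancies that does not decrease with $n$.

**Combinatorial extrapolation.** Dong and Ma [2022] prove extrapolation under matching Gaussian marginals for additive models $f_1(s)+f_2(a)$, with a linear error bound. Theorem 3.1 covers arbitrary sums of products, where a linear bound is impossible. Simchowitz, Gupta, and Zhang [2023] treat bilinear models, including ones of infinite rank. They require three fully covered product blocks and a comparison between feature covariances. Jung et al. [2026] build on this block view for imitation learning. We assume neither blocks nor a covariance comparison.

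**Functional inequalities.** Scalar reverse hypercontractivity is due to Borell [1982]; see Mossel, Oleszkiewicz, and Sen [2013] for its two-function form. Proofs of scalar inequalities by Gaussian interpolation appear in Mossel and Neeman [2015] and Chen, Dafnis, and Paouris [2015], and we follow that method. For matrix-valued functions, forward hypercontractivity [Ben-Aroya, Regev, and de Wolf, 2008] and concentration [Huang and Tropp, 2020] are known. Quantum reverse hypercontractivity [Cubitt et al., 2015; Liu, Wan, and Wu, 2026] compares noncommutative quasi-norms along a quantum semigroup. Our interpolation instead follows the generalized eigenvalues of two smoothed copies of one matrix function. To our knowledge, this monotonicity and Theorems 3.1 and 3.2 are new.

## 6 Discussion and Conclusion

Factoring the transition kernel changes which data suffice for control. With Gaussian exploration noise and a well-connected command distribution, a factored learner needs to have seen a policy's states and its actions, but it need not have seen them together. A joint encoder admits no such guarantee without exponentially many samples. The benefit of factorization therefore grows exponentially with the action dimension, while its cost is a slower rate whose exponent we determine exactly.

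## A Limitations

The results are statistical: we do not show that pessimistic planning is computationally efficient. They concern independent offline samples. The optimal exponent is small when the noise is small. For example, $\sigma=0.2$ and $L=0.6$ give $p\approx0.05$, so the separation is asymptotic and does not predict benchmark sample sizes. Marginal coverage is still a substantive assumption in high dimension. The contrastive bound uses bounded logits and one independent negative, and does not cover FaStR's full schedule of perturbation levels.

## B Proof Details

### B.1 Notation and Matrix Calculus

**Proof architecture.** Both extrapolation theorems use the derivatives computed in Lemma B.1. Appendix B.2 combines them with Gaussian interpolation, and Appendix B.3 with the Poincaré inequality. Appendices B.4 and B.5 derive the consequences for learning. Appendix B.6 proves the lower bounds.

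For positive definite $k\times k$ matrices and $q\in\mathbb R$, set

$$
h_q(A,B)=\operatorname{tr}\big(A^{-1/2}BA^{-1/2}\big)^q .
$$

This is the sum of the $q$-th powers of the eigenvalues of $A^{-1}B$. It is invariant under $(A,B)\mapsto(GAG^\top,GBG^\top)$ for invertible $G$, and $h_q(A,B)=h_{-q}(B,A)$. We may therefore compute its derivatives at $A=I$ and $B=R=\operatorname{diag}(r_1,\dots,r_k)$.

For a pair of indices $j,l$, put $\vartheta=\frac12\log(r_j/r_l)$ and $\kappa_c=\sinh(c\vartheta)/\sinh\vartheta$, with $\kappa_c=c$ when $\vartheta=0$. We suppress the indices on $\kappa_c$. Then

$$
\frac{r_j^c-r_l^c}{r_j-r_l}=(r_jr_l)^{(c-1)/2}\kappa_c, \tag{2}
$$

where the left side is a derivative if $r_j=r_l$. For $0<q<1$, the addition formula and the convexity of $\sinh$ on $[0,\infty)$ give

$$
\kappa_{1+q}\kappa_{1-q}=1-\kappa_q^2,\qquad0<\kappa_q\le q. \tag{3}
$$

**Lemma B.1 (Derivatives of $h_q$).** *Perturb $A=I$ in a symmetric direction $S$, and $B=R$ in a symmetric direction $R^{1/2}TR^{1/2}$. Then*

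$$
\begin{aligned}
\partial_Ah_q&=-q\sum_jr_j^qS_{jj},&
\partial_A^2h_q&=q\sum_{j,l}(r_jr_l)^{q/2}\kappa_{1+q}S_{jl}^2,\\
\partial_B^2h_q&=-q\sum_{j,l}(r_jr_l)^{q/2}\kappa_{1-q}T_{jl}^2,\qquad&
\partial_A\partial_Bh_q&=-q\sum_{j,l}(r_jr_l)^{q/2}\kappa_qS_{jl}T_{jl}.
\end{aligned}
$$

*Proof.* Let $f(r)=r^q$. By the Daleckii–Krein formula [Bhatia, 1997, Section V.3], the derivative of a matrix function at $R$ multiplies each entry by the corresponding divided difference. Hence $\operatorname{tr}f$ has gradient $f'(R)$ and Hessian

$$
(X,Y)\mapsto\sum_{j,l}\frac{f'(r_j)-f'(r_l)}{r_j-r_l}X_{jl}Y_{jl}.
$$

Together with (2), this gives $\partial_B^2h_q$. The identity $h_q(A,B)=h_{-q}(B,A)$ then gives $\partial_Ah_q$ and $\partial_A^2h_q$.

For the mixed derivative, let $\tilde T=R^{1/2}TR^{1/2}$, $A=I+\epsilon S$, and $B=R+\delta\tilde T$. Then

$$
A^{-1/2}BA^{-1/2}=R+\delta\tilde T-\tfrac\epsilon2(SR+RS)-\tfrac{\epsilon\delta}2(S\tilde T+\tilde TS)+O(\epsilon^2).
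$$

The coefficient of $S_{jl}\tilde T_{jl}$ in $\partial_\epsilon\partial_\delta h_q$ is therefore

$$
-\frac{f'(r_j)+f'(r_l)}2-\frac{r_j+r_l}2\cdot\frac{f'(r_j)-f'(r_l)}{r_j-r_l}=-q\,\frac{r_j^q-r_l^q}{r_j-r_l}.
$$

Apply (2) once more. ∎

### B.2 Proof of Theorem 3.1: A Monotone Gaussian Interpolation

Write $\mathsf H_\tau f(x)=\mathbb Ef(x+\sqrt\tau\,\xi)$, so that $\partial_\tau\mathsf H_\tau f=\frac12\Delta\mathsf H_\tau f$.

**Proposition B.2 (Matrix inequality).** *Let $M$ be a measurable function with values in the positive definite $k\times k$ matrices, and let $w$ be a positive measurable function. Suppose that $M$, $M^{-1}$, $w$, and $1/w$ are bounded. For $\mu$ as in (G) and independent standard Gaussians $Z,Z',\xi$,*

$$
\mathbb E\Big[w(Z)^p\,h_p\big(\mathsf H_{\sigma^2}M(\mu(Z)),\,M(\mu(Z')+\sigma\xi)\big)\Big]\le k\,(\mathbb Ew(Z))^p. \tag{4}
$$

*Proof.* Rescale actions so that $L^2+\sigma^2=1$. Then $L=\lambda$ and $\sigma^2=p+\lambda p$.

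*Smoothing.* It suffices to treat smooth $M,w,\mu$ whose derivatives of every positive order are bounded. To recover a Lipschitz $\mu$, use $\mathsf H_\epsilon\mu$, which is $\lambda$-Lipschitz and converges uniformly to $\mu$. To recover measurable $M$ and $w$, use $\mathsf H_\epsilon M$ and $\mathsf H_\epsilon w$. They keep the same bounds and converge almost everywhere, and $\mathsf H_{\sigma^2+\epsilon}M$ converges everywhere. Since $Z$ and $\mu(Z')+\sigma\xi$ have densities, bounded convergence applies.

*The path.* Take independent standard Gaussians $Z^0,Z^1,Z^2,\xi^0,\xi^1$. For $t\in[0,1]$, define

$$
\begin{gathered}
W=\sqrt t\,Z^1,\qquad Z=\sqrt{1-t}\,Z^0+\sqrt t\,Z^1,\qquad Z'=\sqrt{1-t}\,Z^0+\sqrt t\,Z^2,\\
Y=\sqrt{(1-t)\lambda p}\;\xi^0,\qquad Y'=Y+\sqrt t\,\sigma\xi^1,\\
w_t=\mathsf H_{1-t}w(W),\qquad A=\mathsf H_{p+t\lambda p}M(\mu(Z)+Y),\qquad B=\mathsf H_{(1-t)p}M(\mu(Z')+Y').
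\end{gathered}
$$

Let $\Theta(t)=\mathbb E[w_t^p\,h_p(A,B)]$. At $t=0$ we have $A=B$, so $\Theta(0)$ is the right side of (4). The left side is $\Theta(1)$. We show that $\Theta'\le0$.

*The derivative.* The covariance of $(W,Z,Z',Y,Y')$ is affine in $t$. The blocks that vary have the following derivatives, as multiples of the identity.

| Block | $(W,W)$ | $(W,Z)$ | $(Z,Z')$ | $(Y,Y)$ | $(Y,Y')$ | $(Y',Y')$ |
|---|---|---|---|---|---|---|
| Derivative | $1$ | $1$ | $-1$ | $-\lambda p$ | $-\lambda p$ | $p$ |

By Gaussian integration by parts, $\Theta'(t)$ is the expectation of

$$
\Big(\partial_t+\tfrac12\Delta_W+\nabla_W\!\cdot\!\nabla_Z-\nabla_Z\!\cdot\!\nabla_{Z'}-\tfrac{\lambda p}2\Delta_Y-\lambda p\,\nabla_Y\!\cdot\!\nabla_{Y'}+\tfrac p2\Delta_{Y'}\Big)\big[w_t^p\,h_p(A,B)\big],
$$

where $\partial_t$ acts on the three smoothing times. By the heat equation, this $\partial_t$ term cancels all terms in which a Laplacian falls on $w_t$, $A$, or $B$. Only products of first derivatives remain.

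At a given sample point, apply a congruence that makes $A=I$ and $B=R$. Write

$$
\partial_{Y_i}A=S^i,\qquad\partial_{Y_i'}B=R^{1/2}T^iR^{1/2},\qquad\chi=\nabla_W\log w_t .
$$

Collect entries into vectors $S_{jl}=(S^i_{jl})_i$ and $T_{jl}=(T^i_{jl})_i$ in $\mathbb R^{d_a}$. Let $D$ and $D'$ be the Jacobians of $\mu$ at $Z$ and $Z'$. Lemma B.1 gives $\Theta'(t)=p\,\mathbb E[w_t^pQ]$, where

$$
\begin{aligned}
Q={}&\sum_jr_j^p\Big(-\tfrac\lambda2|\chi|^2-p\langle D\chi,S_{jj}\rangle\Big)\\
&+\sum_{j,l}(r_jr_l)^{p/2}\Big(-\tfrac{\lambda p}2\kappa_{1+p}|S_{jl}|^2-\tfrac p2\kappa_{1-p}|T_{jl}|^2+\kappa_p\big\langle S_{jl},(\lambda pI+DD'^\top)T_{jl}\big\rangle\Big).
\end{aligned}
$$

*The sign.* We have $\|D\|\le\lambda$ and $\|\lambda pI+DD'^\top\|\le\lambda p+\lambda^2=\lambda$. A term with $j\ne l$ is therefore nonpositive if

$$
\lambda p^2\kappa_{1+p}\kappa_{1-p}\ge\lambda^2\kappa_p^2 .
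$$

This follows from (3), because $\kappa_{1+p}\kappa_{1-p}\ge1-p^2\ge\lambda$ and $\kappa_p\le p$.

For $j=l$ we have $\kappa_c=c$. Combining the two sums, the coefficient of $r_j^p$ is at most

$$
\begin{aligned}
&-\tfrac\lambda2|\chi|^2+\lambda p|\chi||S_{jj}|-\tfrac{\lambda p(1+p)}2|S_{jj}|^2-\tfrac{\lambda p}2|T_{jj}|^2+\lambda p|S_{jj}||T_{jj}|\\
&\qquad=-\tfrac\lambda2\Big[\big(|\chi|-p|S_{jj}|\big)^2+p\big(|S_{jj}|-|T_{jj}|\big)^2\Big]\le0 .
\end{aligned}
$$

Thus $Q\le0$, which proves (4). ∎

*Proof of Theorem 3.1.* Setting $u$ and $v$ to zero where they are large only decreases $\|E\|$. By monotone convergence, we may assume that $v$ is bounded and $\sum_j\|u_j\|^2\le N$.

Let $M=vv^\top+\eta I$ with $\eta>0$, and put

$$
F=\mathsf H_{\sigma^2}M,\qquad e(s,x)=\mathbb E_\xi\|E(s,x+\sigma\xi)\|^2 .
$$

For a linear functional $\ell$ of norm at most one, let $c=(\ell(u_j(s)))_j$. Then $\ell(E(s,a))=c^\top v(a)$ and $c^\top F(x)c\le e(s,x)+\eta N$. The largest eigenvalue of $A^{-1}B$ is at most $h_p(A,B)^{1/p}$. Hence, for every action $a'$,

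$$
\ell(E(s,a'))^2\le c^\top M(a')c\le h_p(F(x),M(a'))^{1/p}\,\big(e(s,x)+\eta N\big).
$$

Take the supremum over $\ell$ and raise to the power $p$. Let $a'\sim\rho_a$ be independent of $(s,x)$, and put $\bar e(x)=\mathbb E[e(s,x)\mid x]$. Conditional Jensen gives

$$
\mathbb E_\otimes\|E\|^{2p}\le\mathbb E\big[(\bar e(x)+\eta N)^p\,h_p(F(x),M(a'))\big].
$$

By (4) with $w=\bar e\circ\mu+\eta N$, the right side is at most $k(\mathbb E_\rho\|E\|^2+\eta N)^p$. Let $\eta\to0$. ∎

### B.3 Proof of Theorem 3.2: Concentration of the Local Covariance

**Lemma B.3 (First-order coefficients).** *Let $N(\xi)$ be a positive definite $k\times k$ matrix with $\mathbb EN=I$ and $N\preceq e^\alpha I$. Put $T^i=\mathbb E[\xi_iN]$ and $T_{jl}=(T^i_{jl})_i$. For all $c_1,\dots,c_k\ge0$,*

$$
\sum_{j,l}\min(c_j,c_l)\,|T_{jl}|^2\le2\alpha\sum_jc_j .
$$

*Proof.* Let $Y=\sum_i\big(\xi_iT^i-\frac12(T^i)^2\big)$. For fixed symmetric $H$ and random symmetric $X$, Lieb's concavity theorem gives

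$$
\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^X\big)
$$

[Tropp, 2012, Corollary 3.3]. Since $\log\mathbb Ee^{\xi_iT^i}=\frac12(T^i)^2$, applying this one coordinate at a time yields $\mathbb E\operatorname{tr}e^Y\le k$. Klein's inequality $\operatorname{tr}NY\le\operatorname{tr}(N\log N-N+e^Y)$ now gives

$$
\tfrac12\sum_{j,l}|T_{jl}|^2=\mathbb E\operatorname{tr}NY\le\alpha k .
$$

Every principal submatrix of $N$ satisfies the same hypotheses. Apply the last bound to the index set $\{j:c_j>\tau\}$ and integrate over $\tau>0$. ∎

*Proof of Theorem 3.2.* Consider the functions $a\mapsto\ell(E(s,a))$ with $\|\ell\|\le1$. They are bounded by one and span a space of dimension at most $k$. We may assume that this dimension equals $k\ge1$. An Auerbach basis $v$ for the supremum norm has $|v(a)|^2\le k$, and represents each such function as $c^\top v$ with $|c|^2\le k$.

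Put $y=\log(1/\zeta)$ and $K=\sqrt{1+C_P/\sigma^2}$. If $y<\max(1,2\log k)$, the claimed bound exceeds one and there is nothing to prove. Otherwise, set

$$
M=vv^\top+(\zeta/k)I,\qquad F=\mathsf H_{\sigma^2}M,\qquad q=\frac1{10K\sqrt y}.
$$

For all $a$ and $x$, we have $M(a)\preceq(1+k^2/\zeta)F(x)\preceq e^{3y}F(x)$.

*Centering.* We center $F$ at a matrix mean, in the spirit of Lim and Pálfia [2012]. Let $\Lambda\succ0$ minimize $\mathbb E[h_q(\Lambda,F(x))+h_{-q}(\Lambda,F(x))]$. A minimizer exists because the objective is continuous and diverges when $\Lambda$ or $\Lambda^{-1}$ does.

Put $\tilde F=\Lambda^{-1/2}F\Lambda^{-1/2}$ and $G=\tilde F^q-\tilde F^{-q}$. By the first formula of Lemma B.1, stationarity means $\mathbb EG=0$.

*Gradient bound.* Fix $x$, and rotate so that $\tilde F(x)=R$ is diagonal. Let

$$
N(\xi)=R^{-1/2}\Lambda^{-1/2}M(x+\sigma\xi)\Lambda^{-1/2}R^{-1/2}.
$$

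Lemma B.3 applies with $\alpha=3y$, and differentiating the Gaussian density gives $\partial_i\tilde F=\sigma^{-1}R^{1/2}T^iR^{1/2}$. By the Daleckii–Krein formula and (2),

$$
\big|(\partial_i\tilde F^{\pm q})_{jl}\big|=\sigma^{-1}\min(r_j^{\pm q},r_l^{\pm q})\;e^{q|\vartheta|}\kappa_q\;|T^i_{jl}| .
$$

Since $2q\le1$, we have $e^{2q|\vartheta|}-1\le2q(e^{|\vartheta|}-1)\le4q\sinh|\vartheta|$. Hence $e^{q|\vartheta|}\kappa_q\le2q$. Lemma B.3 with $c_j=r_j^{\pm2q}$ gives

$$
\sum_i\|\partial_i\tilde F^{\pm q}\|_F^2\le24q^2y\,\sigma^{-2}\operatorname{tr}\tilde F^{\pm2q}.
$$

*Concentration.* Let $U=\mathbb E\operatorname{tr}(\tilde F^{2q}+\tilde F^{-2q})$. Applying (P) to each entry of $G$ gives

$$
U-2k=\mathbb E\|G\|_F^2\le48q^2y\,C_P\sigma^{-2}U\le U/2 .
$$

Thus $U\le4k$. By Markov's inequality, the spectrum of $\tilde F(x)$ lies in $[e^{-y/4},e^{y/4}]$ except with probability $4ke^{-qy/2}$.

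Let $(x',a')$ be an independent copy of $(x,a)$. Except with probability $8ke^{-qy/2}$, we have $F(x')\preceq e^{y/2}F(x)$. On that event, Cauchy–Schwarz gives

$$
\|E(s,a')\|^2\le e^{y/2}\big(e(s,x)+\zeta\big)\cdot v(a')^\top F(x')^{-1}v(a'),
$$

with $e(s,x)$ as in Appendix B.2. The two random factors are independent, with means at most $2\zeta$ and $k$. Using $\|E\|\le1$ off the event, we obtain

$$
\mathbb E_\otimes\|E\|^2\le2ke^{-y/2}+8ke^{-qy/2}\le10k\,e^{-\sqrt y/(20K)}. \qquad∎
$$

### B.4 Proofs of Proposition 3.3 and Corollary 3.4

We use a standard decoupling argument, as in Russo and Van Roy [2016]. Truncate as in Appendix B.2, and let $\Sigma=\mathbb E_{\omega_a}vv^\top+\eta I$. Apply $(c^\top v)^2\le(c^\top\Sigma c)(v^\top\Sigma^{-1}v)$ to $c=(\ell(u_j(s)))_j$ and take the supremum over $\ell$. This gives

$$
\|E(s,a)\|^2\le\big(\mathbb E_{a'\sim\omega_a}\|E(s,a')\|^2+\eta N\big)\,v(a)^\top\Sigma^{-1}v(a).
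$$

The last factor has mean at most $k$ under $\omega$. Take square roots, apply Cauchy–Schwarz, and let $\eta\to0$:

$$
\big(\mathbb E_\omega\|E\|\big)^2\le k\,\mathbb E_{\omega_s\otimes\omega_a}\|E\|^2\le k\,C(\omega)\,\mathbb E_\otimes\|E\|^2 .
$$

Theorems 3.1 and 3.2 give $\mathbb E_\otimes\|E\|^2\le k\Psi(\zeta)^2$. Under (G) this uses $\|E\|^2\le\|E\|^{2p}$. The proposition follows.

For the corollary, the integrand is at most $\|P-\hat g\|_{L^2(\nu)}\le\epsilon_\infty+\|\hat g-g^\circ\|_{L^2(\nu)}$. Apply the proposition to $E=(\hat g-g^\circ)/(2B_g)$ in $L^2(\nu)$. This map has norm at most one and action rank at most $2d$. By the triangle inequality, its root mean square under $\rho$ is at most $(\sqrt{\mathcal L(\hat g)}+\epsilon_\infty)/(2B_g)$. ∎

### B.5 Proof of Theorem 3.5: From Likelihood to Return

**Likelihood training.** Put $X_g=\hat\ell(g)-\hat\ell(P)$ and $H_g=1-\mathbb E_\rho\int\sqrt{gP}\,d\nu$. Then $\mathbb Ee^{X_g}\le1$ and $\mathbb Ee^{X_g/2}\le e^{-nH_g}$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy

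$$
X_g\le\beta,\qquad X_g/2\le\beta-nH_g .
$$

The first inequality gives $P\in\mathcal V$. Every $g\in\mathcal V$ has $X_g\ge-\beta$, so the second gives

$$
\mathbb E_\rho\operatorname{TV}(P,g)^2\le2H_g\le3\beta/n. \tag{5}
$$

Apply Proposition 3.3 to $E=(P-g)/2$ in $L^1(\nu)$. It yields

$$
\mathbb E_{\omega^\pi}\operatorname{TV}(P,g)\le2d\sqrt{C(\omega^\pi)}\,\Psi(3\beta/n).
$$

The simulation identity $J(\pi)-J_g(\pi)=\frac\gamma{1-\gamma}\mathbb E_{\omega^\pi}[(P-g)V_g^\pi]$ gives

$$
|J(\pi)-J_g(\pi)|\le(1-\gamma)^{-2}\,\mathbb E_{\omega^\pi}\operatorname{TV}(P,g).
$$

Finally, $P\in\mathcal V$ implies $J(\hat\pi)\ge\min_{\mathcal V}J_g(\hat\pi)\ge\min_{\mathcal V}J_g(\pi)$.

**Contrastive training.** Put each pair $(s_i',\tilde s_i)$ in random order $(y_0,y_1)$. Then $\hat\ell$ is the conditional log-likelihood of the position of the true next state. The model is well specified and has log-odds $f(s,a,y_0)-f(s,a,y_1)$. The argument for (5) gives $P\in\mathcal V$, and bounds the mean squared error of the predicted probability by $3\beta/n$ for each $g\in\mathcal V$.

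The pair $(y_0,y_1)$ has density at least $e^{-2B_f}$ with respect to $\nu\otimes\nu$. The logistic function has slope at least $e^{-2B_f}/4$ on $[-2B_f,2B_f]$. With $f^*$ denoting the true score, it follows that

$$
\mathbb E_\rho\operatorname{Var}_\nu(f-f^*)\le24e^{6B_f}\beta/n .
$$

Let $E$ be $(f-f^*)/(2B_f)$ minus its $\nu$-mean, viewed in $L^2(\nu)$. It has action rank at most $2d$, norm at most one, and $\mathbb E_\rho\|E\|^2\le6e^{6B_f}\beta/n$.

The densities $P_t\propto e^{f^*+t(f-f^*)}$, for $t\in[0,1]$, are bounded by $e^{2B_f}$. Differentiating in $t$ gives

$$
\operatorname{TV}(P,g)\le\tfrac12\sup_t\sqrt{\operatorname{Var}_{P_t}(f-f^*)}\le B_fe^{B_f}\|E\| .
$$

Apply Proposition 3.3 and conclude as before. ∎

### B.6 Proof of Theorem 4.1: Two Kernels That Agree on the Data

**Construction.** A state is $s=(z,b)\in\mathbb R^{d_a}\times\{-1,0,1\}$, with reward $\mathbf 1[b=1]$. Initially $z\sim N(0,I)$ and $b=0$. Let $\nu=N(0,I)\otimes\operatorname{Unif}\{-1,1\}$. For a set $\mathcal D$ of pairs $(z,a)$, define

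$$
P_\pm(s'|s,a)=1+bb'\pm\mathbf 1[b=0]\,\mathbf 1_{\mathcal D}(z,a)\,b' .
$$

The coordinate $z$ is redrawn at every step, and $b$ stays fixed after the first transition. Since $\gamma=1/2$,

$$
J_\pm(\pi)=\tfrac12\pm\tfrac12\Pr\nolimits_\pi\big[(z_0,a_0)\in\mathcal D\big].
$$

In the data, $z\sim N(0,I)$ and $a=\lambda z+\sqrt{1-\lambda^2}\,\xi$. Independently, $b$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. This distribution satisfies (G) with the given $\lambda$.

The policies $\pi_+(s)=-z$ and $\pi_-(s)=z$ have action marginal $\rho_a$ and state density ratio at most $2$. Both sets $\mathcal D$ below exclude every pair $(z,z)$. With $\theta=\Pr[(z,-z)\in\mathcal D]$, every policy $\pi$ therefore satisfies

$$
\big[J_+(\pi_+)-J_+(\pi)\big]+\big[J_-(\pi_-)-J_-(\pi)\big]=\theta/2 .
$$

Suppose that $n\rho(\mathcal D)\le1$. With probability at least $1/2$, no sample has both $b=0$ and $(z,a)\in\mathcal D$. The two datasets, and hence the two outputs, can be coupled to agree on this event. For one of the two signs, the loss is then at least $\theta/4$ with probability at least $1/4$.

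**Part 1.** Take $\mathcal D=\{\langle z,a\rangle<0\}$, so that $\theta=1$. The kernels are joint scores with $m(s')=(1,b')$. Conditioning on $z$ gives

$$
\rho(\mathcal D)\le\mathbb E\exp\Big(-\frac{\lambda^2|z|^2}{2(1-\lambda^2)}\Big)=(1-\lambda^2)^{d_a/2}\le1/n .
$$

**Part 2.** Let $k=d-2$ and $t=\sqrt{p\log(dn)}$. Take

$$
\mathcal D=\bigcup_{j\le k}\{z:z_j\ge t,\ z_i<t\text{ for all }i<j\}\times\{a:a_j\le-t\}.
$$

This is a disjoint union of $k$ rectangles, so $P_\pm$ are CP scores of rank $d$. Since $z_j-a_j\sim N(0,2p)$ under $\rho$,

$$
\rho(\mathcal D)\le k\Pr[z_1-a_1\ge2t]\le ke^{-t^2/p}\le1/n .
$$

On the other hand,

$$
\theta=\Pr\Big[\max_{j\le k}z_j\ge t\Big]\ge\tfrac12\min\{1,\,k\Pr[z_1\ge t]\}.
$$

The Gaussian tail bound $\Pr[z_1\ge t]\ge c'e^{-t^2/2}/(1+t)$ and the inequality $k\ge d/3$ give the stated $\Delta$. ∎

## C When Do the Marginals Suffice, and When Do They Not?

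**Separated commands: no extrapolation.** Let $s=\pm1$ be uniform and $x=s\mathbf 1$. The rank-one function $E=\mathbf 1[s=1]\,\mathbf 1[\langle a,\mathbf 1\rangle<0]$ has $\mathbb E_\rho E^2\le e^{-d_a/(2\sigma^2)}$ and $\mathbb E_\otimes E^2=1/4$. A connectivity condition on the commands is therefore needed for any dimension-free bound.

**Exponential tails: the square root is necessary.** Let $s=x$ have density $e^{-|x|}/2$ on $\mathbb R$, for which $C_P=4$, and let $\sigma=1$. For $t>0$, the function $E=\mathbf 1[s\ge t]\,\mathbf 1[a\le0]$ has $\mathbb E_\rho E^2\le\zeta:=e^{-t^2/2}$. Yet

$$
\mathbb E_\otimes E^2=\tfrac14\exp\big(-\sqrt{2\log(1/\zeta)}\big).
$$

This matches the form of Theorem 3.2.

**Weak dependence: Gaussian noise matters.** For jointly Gaussian data, $\lambda$ is the maximal correlation of $s$ and $a$. A bound on maximal correlation cannot replace Assumption 1, however. Let $(s,a)$ be a uniformly random pair of orthogonal unit vectors in $\mathbb R^3$. Their maximal correlation is $1/2$, by the Funk–Hecke formula. The rank-three function $E=\langle s,a\rangle$ vanishes on the data, while $\mathbb E_\otimes E^2=1/3$.
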